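# Minimax Manifold Estimation When the Noise Distribution Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a closed $C^k$ manifold in $\mathbb R^D$ from a sample corrupted by independent additive noise of unknown distribution. We assume only that the noise has mean zero and is bounded by a small constant, which does not shrink with the sample size. We show that every closed manifold whose reach is bounded below is then identifiable. For each $k\ge2$, the minimax rate in Hausdorff distance is $(\log n)^{-k}$. The manifold need not be generic, convex or analytic, and the noise need not be symmetric or have independent coordinates.

**Keywords:** Manifold learning, Minimax estimation, Blind deconvolution.

## 1. Introduction

Suppose that we observe
$$Y_i=X_i+Z_i,\qquad i=1,\dots,n,$$
where the $X_i$ are drawn from a distribution $\mu$ on a manifold $M\subset\mathbb R^D$, the $Z_i$ are drawn from a distribution $\nu$, and all these variables are independent. The goal is to estimate $M$ in Hausdorff distance $H$.

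Genovese et al. (2012a) began the minimax study of noisy manifold estimation. They took the noise to be uniform on a ball in the normal space, and they stressed how much depends on the choice of noise model. In practice the noise distribution is seldom known. We ask whether it needs to be modeled at all. In ordinary deconvolution it does, because a convolution can be factored in many ways. We show that for closed manifolds and small noise it does not.

Let $\mathcal P(\sigma)$ be the class of pairs $(\mu,\nu)$ defined in Section 2. In this class $M$ is a closed $C^k$ manifold with reach at least $\kappa$, and $\nu$ is *any* distribution with mean zero on the ball of radius $\sigma$. The lower bound is proved in Section 3.

**Theorem 1.** *For every $0<\sigma\le1$ there is $c_\sigma>0$ such that, for all large $n$,*
$$\inf_{\widehat M}\ \sup_{\mathcal P(\sigma)}\ \mathbb E\,H(\widehat M,M)\ \ge\ c_\sigma(\log n)^{-k}.$$
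*This remains true if $\nu$ and the dimension of $M$ are revealed to the estimator.*

Our main result, proved in Section 4, is the matching upper bound.

**Theorem 2.** *There are constants $\sigma_0,C>0$ and an estimator $\widehat M$ such that, for all large $n$,*
$$\sup_{\mathcal P(\sigma_0)}\ \mathbb E\,H(\widehat M,M)\ \le\ C(\log n)^{-k}.$$

The estimator is itself a manifold in the class, and it uses neither $\nu$ nor the dimension of $M$. In the worst case, ignorance of the noise therefore costs only a constant factor. The threshold $\sigma_0$ is independent of $n$, but our proof makes it very small, and we do not claim that the estimator is practical.

Theorem 2 follows from a deterministic statement. Let $W_1$ denote Wasserstein distance.

**Theorem 3.** *There are constants $\sigma_0,R_1,C>0$ with the following property. Let $(\mu_1,\nu_1),(\mu_2,\nu_2)\in\mathcal P(\sigma_0)$ have manifolds $M_1,M_2$. If $R\ge R_1$ and*
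$$\Big|\int e^{\zeta\cdot y}\,d(\mu_1*\nu_1-\mu_2*\nu_2)(y)\Big|\le e^{-3R}\quad\text{for all }\zeta\in\mathbb C^D,\ |\zeta|\le2R,\tag{1}$$
*then $H(M_1,M_2)\le CR^{-k}$ and $W_1(\mu_1,\mu_2)\le C/R$. In particular, $\mu_1*\nu_1=\mu_2*\nu_2$ implies $\mu_1=\mu_2$ and $\nu_1=\nu_2$.*

*Related Work.* Most consistency results at a fixed noise level prescribe the noise. It is perpendicular and uniform in Genovese et al. (2012a), fills a tube uniformly in Aizenbud and Sober (2021), and is Gaussian in Genovese et al. (2012b) and Fefferman et al. (2023). Aamari and Levrard (2019) and Puchkin and Spokoiny (2022) allow bounded noise of unknown law, but they need its size to tend to zero.

The closest work is by Gassiat, Le Corff and Lehéricy (2022) and Capitao-Miniconi, Gassiat and Lehéricy (2023). Their noise is unknown and may be large, but it must split into two independent blocks of coordinates. Under a dependence condition on the signal, the second paper estimates compact supports at rate $(\log\log n)^C/\log n$. Delaigle and Hall (2016) instead assume symmetric noise and an asymmetric signal. In both approaches the structure of $\nu$ supplies an equation from which $\nu$ cancels. We have no such equation.

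In imaging, Lane and Bates (1987) explained blind deconvolution by the irreducibility of generic transforms. That argument is unavailable here. For example, the Laplace transform of the unit sphere in $\mathbb R^3$ is $\prod_j(1+\zeta\cdot\zeta/\pi^2j^2)$.

Our proof borrows two classical ideas. Constructing an auxiliary function by counting coefficients, and then extrapolating its smallness, comes from transcendence theory (Lang, 1966). The fact that thin support gives analytic control in the normal frequency underlies microlocal forms of Holmgren's theorem (Hörmander, 1983). The cutoff functions of Ehrenpreis and the division inequality of Malgrange, both used below, are also in that book.

*Notation.* We write $B(x,r)$ and $\mathbb B(\zeta,r)$ for closed balls in $\mathbb R^D$ and $\mathbb C^D$, and $\zeta\cdot x=\sum\zeta_jx_j$. For entire $G$, let $|G|_r=\sup_{\mathbb B(0,r)}|G|$. We say that $G$ *vanishes to order $p$* if it has no Taylor terms of degree less than $p$ at $0$. Constants $c,C$ may change from line to line and depend only on the parameters $D,k,\kappa,K,a$ of Section 2.

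Let $\nu_{J,\ell}$ be the law of the average of $J$ independent uniform vectors on $[-\ell/\sqrt D,\ell/\sqrt D]^D$. It is supported in $B(0,\ell)$. Since $|\sinh z/z|\le e^{|\operatorname{Re}z|}\min\{1,1/|z|\}$,
$$\Big|\int e^{\zeta\cdot x}d\nu_{J,\ell}\Big|\le e^{\ell|\operatorname{Re}\zeta|}\min\Big\{1,\frac{JD}{\ell|\zeta|}\Big\}^J.\tag{2}$$

## 2. Model Assumptions

### 2.1 Manifold Conditions

Fix integers $D,k\ge2$, a number $0<\kappa\le1/4$, and a number $K$ that is sufficiently large in terms of $D,k,\kappa$. Let $\mathcal M$ consist of the smooth compact submanifolds $M\subset B(0,1)$ without boundary, of any dimension $1\le d<D$, that satisfy two conditions.

- The reach of $M$ is at least $\kappa$.
- For each $x\in M$, the set $M\cap B(x,\kappa/4)$ lies in a graph $\{x+w+f_x(w):w\in T_xM,\ |w|\le\kappa/4\}\subset M$. Here $f_x$ takes values in $T_x^\perp M$, and its derivatives up to order $k$ are bounded by $K$.

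For $k=2$ the second condition follows from the first, so we recover the manifold class of Genovese et al. (2012a).

**Lemma 4.** *Let $x\in M\in\mathcal M$, and let $v$ be a unit normal at $x$.*

1. *$|v\cdot(y-x)|\le|y-x|^2/(2\kappa)$ for all $y\in M$.*
2. *If $\theta$ is a unit vector and $\theta\cdot(y-x)\le s$ for all $y\in M$, then the projection of $\theta$ on $T_xM$ has length at most $\sqrt{2s/\kappa}$.*
3. *There is a polynomial $\rho(y)$, equal to $v\cdot(y-x)$ plus terms of degrees $2,\dots,k-1$ in $y-x$ with coefficients at most $C$, such that $|\rho(y)|\le C|y-x|^k$ on $M$.*

**Proof.** Part 1 is Theorem 4.18 of Federer (1959). For part 2, let $b$ be the length of the projection and follow the geodesic from $x$ in its direction. This geodesic exists for all time and has curvature at most $1/\kappa$. Hence $s\ge tb-t^2/(2\kappa)$ for all $t>0$, and we take $t=\kappa b$. For part 3, subtract from $v\cdot(y-x)$ the Taylor polynomial of $v\cdot f_x$, evaluated at the tangential part of $y-x$. ∎

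### 2.2 Distributional Assumptions

Fix $a>0$, sufficiently small in terms of $D$. The class $\mathcal P(\sigma)$ consists of the pairs $(\mu,\nu)$ of probability measures such that:

- $\mu$ has a density between $a$ and $1/a$ with respect to volume on some $M\in\mathcal M$;
- $\nu$ has mean zero and is supported in $B(0,\sigma)$.

The density need not be continuous. The graph representation gives
$$cr^d\le\mu(B(x,r))\le Cr^d,\qquad x\in M,\ 0<r\le1.\tag{3}$$

The mean of $\nu$ is fixed only to prevent translations. Some limit on $\sigma$ is needed, since a signal and a noise that are uniform on two different spheres can exchange roles. The absence of a boundary also matters. A uniform point on a segment, plus a small random sign along that segment, has a density bounded above and below on a longer segment.

## 3. Minimax Lower Bound

We use Le Cam's two-point bound (Yu, 1997). If two models have manifolds $M_+,M_-$ and data distributions $Q_+,Q_-$, then the minimax risk is at least $\frac12H(M_+,M_-)\,(1-n\,\mathrm{TV}(Q_+,Q_-))$.

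### 3.1 A Geometric Construction

The following is a compact version of the oscillating pair in Genovese et al. (2012b). Fix $d$, regard the unit sphere $S^d$ as a subset of $\mathbb R^D$, and let
$$M_\pm=\Big\{\big(\tfrac12\pm cm^{-k}\operatorname{Re}(w_1+iw_2)^m\big)\,w:\ w\in S^d\Big\}.$$
Let $\mu_\pm$ be the uniform distributions on $M_\pm$.

**Lemma 5.** *If $c$ is small then, for every integer $m\ge1$, the measures $\mu_\pm$ satisfy the conditions of Section 2, their moments of order less than $m$ agree, and $H(M_+,M_-)\ge cm^{-k}$.*

**Proof.** The perturbation has $C^k$ norm $O(c)$, uniformly in $m$. The first claim follows because reach is stable under diffeomorphisms that are $C^2$-close to the identity (Federer, 1959, Theorem 4.19).

Write $z=x_1+ix_2$. Both measures are invariant under rotation of $z$ by $2\pi/m$, and rotation by $\pi/m$ exchanges them. Consider a monomial $z^j\bar z^{\,l}x_3^{b_3}\cdots x_D^{b_D}$ of degree less than $m$. If $j\ne l$, both of its integrals vanish. If $j=l$, it is rotation invariant, so its integrals agree.

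Finally, $|x|-\frac12+cm^{-k}\operatorname{Re}(z/|x|)^m$ is 2-Lipschitz near the sphere of radius $\frac12$. It vanishes on $M_-$ and equals $2cm^{-k}$ at a point of $M_+$. ∎

### 3.2 Proof of the Lower Bound

**Proof of Theorem 1.** Let $J=\lceil2\log n\rceil$, $b=eJD/\sigma$ and $m=\lceil e^2b\rceil$. Use the noise $\nu_{J,\sigma}$ in both models.

For $|\xi|\le b$, the characteristic functions of $\mu_\pm$ differ by at most $2b^m/m!\le2e^{-m}\le2n^{-2}$. For $|\xi|>b$, (2) bounds the characteristic function of the noise by $n^{-2}(b/|\xi|)^J$. Both data distributions are supported in $B(0,2)$. Plancherel's theorem and the Cauchy–Schwarz inequality now give $\mathrm{TV}(Q_+,Q_-)\le Cb^{D/2}n^{-2}=o(1/n)$. Since $m$ is of order $\log n$, the result follows. ∎

## 4. Upper Bound

We need some facts from complex analysis, which are justified in the Appendix.

**Lemma 6.** *Let $S$ be a polynomial of degree at most $N$ on $\mathbb C^D$, and let $G$ be entire.*

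1. *(Growth.) $\sup_{\mathbb B(\zeta,tr)}|S|\le t^N\sup_{\mathbb B(\zeta,r)}|S|$ for $t\ge1$.*
2. *(Hadamard, Schwarz.) $\log\sup_{\mathbb B(\zeta,r)}|G|$ is convex in $\log r$. If $G$ vanishes to order $p$, then $|G|_r\le(r/r')^p|G|_{r'}$ for $r\le r'$.*
3. *(Division.) $|G(\zeta)|\sup_{\mathbb B(\zeta,r)}|S|\le2^N\sup_{\mathbb B(\zeta,r)}|SG|$.*
4. *If $L$ is entire, $L(0)=1$ and $|L(\zeta)|\le e^{|\zeta|}$, then $|G|_r\le e^{4r}|LG|_{2r}$.*
5. *(Remez.) If $\mathcal E$ fills a fraction $\epsilon$ of the real ball $B(0,r)$, then $|S|_r\le C(\epsilon,D)^N\sup_{\mathcal E}|S|$.*

Take two pairs that satisfy (1). Write
$$L_j(\zeta)=\int e^{\zeta\cdot x}d\mu_j,\qquad V_j(\zeta)=\int e^{\zeta\cdot x}d\nu_j,\qquad\Delta=L_1V_1-L_2V_2.$$
Condition (1) says roughly that $L_2/L_1=V_1/V_2$. We want to show that this ratio is close to 1. The obstacle is that $V_2$ may have many zeros, in unknown positions.

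**Outline of proof.**

1. We obtain a crude bound on $H(M_1,M_2)$.
2. We introduce *filters*, which are accurate rational approximations to $L_2/L_1$, and we state a Schwarz lemma for $P_1L_1+P_2L_2$, where $P_1,P_2$ are polynomials.
3. Using the thinness of the manifolds, we prove a three-circles inequality for $P_1+P_2L_2/L_1$, in spite of its possible poles.
4. A maximum principle over scales then gives the Schwarz lemma.
5. The noise supplies a filter of high order, and the Schwarz lemma turns each filter into one of lower order. We end with a polynomial approximation of bounded degree.
6. Test functions convert this approximation into a Hausdorff bound.
7. We construct the estimator.

### Step 1: A Pilot Bound

**Lemma 7.** *Let $\delta>0$. If $\sigma$ is small and $R$ is large, depending on $\delta$, then (1) implies $H(M_1,M_2)\le\delta$. Also, if $H(M_1,M_2)$ is small enough, the two manifolds have the same dimension.*

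**Proof.** Since $|V_j(i\xi)-1|\le\sigma|\xi|$, we have $|L_1-L_2|(i\xi)\le2\sigma|\xi|+e^{-3R}$ for real $|\xi|\le2R$. By Fourier inversion, $\int\varphi\,d(\mu_1-\mu_2)$ is then arbitrarily small, uniformly over translates of a fixed smooth bump $\varphi$ supported in $B(0,\delta)$. By (3), no point of one manifold can be farther than $\delta$ from the other.

Next suppose $H(M_1,M_2)\le\delta$. By (3), there are $c\delta^{-d_1}$ disjoint balls of radius $2\delta$ centered on $M_1$, and each has $\mu_2$-mass at least $c\delta^{d_2}$. For small $\delta$ this forces $d_2\ge d_1$. The reverse inequality follows by symmetry. ∎

In Steps 2–6 we assume that $R$ is large and that
$$\gamma:=H(M_1,M_2)\le R^{-1.92}.\tag{4}$$
This assumption is removed in Step 7. Let $d$ be the common dimension, and put
$$h(\lambda)=\max_{x\in M_1\cup M_2}\lambda\cdot x,\qquad\|G\|_r=\sup_{|\zeta|\le r}|G(\zeta)|\,e^{-h(\operatorname{Re}\zeta)}.$$
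Then $h$ is 1-Lipschitz, $\|L_j\|_r\le1$ and $\|\Delta\|_{2R}\le e^{-R}$.

### Step 2: Filters

Fix a power of 8, $N_0\ge512(D+k)$. Below, $N\ge N_0$ is a power of 8. Define
$$U=\log(R/N),\qquad\bar U=\tfrac74U,\qquad\bar R=\bar R_N=Ne^{\bar U}.$$
The number $U$ will always be large. We pair each radius $r$ with the scale $u$ given by $r=Ne^u$, and we do the same for $r_j,u_j$ and $r',u'$.

Integrate $e^{\lambda\cdot x}$ over a ball of radius $1/r$ about its maximizer on $M_1$. Using (3) and $\gamma\bar R\le N$, we get
$$e^{h(\lambda)}\le C^Ne^{du}L_1(\lambda),\qquad\lambda\in B(0,r),\ 0\le u\le\bar U.\tag{5}$$

A *filter of order $N$* is a pair of polynomials with $\deg A_1\le N$, $\deg A_2\le N/512$ and $A_2\ne0$, such that $E=A_1L_1+A_2L_2$ satisfies
$$\|E\|_r\le(r/\bar R)^{N/2}\,|A_2|_r,\qquad N\le r\le R+2N.\tag{6}$$

**Theorem 8 (Schwarz lemma).** *For each $\eta>0$ there is $U_0$ such that the following holds. Suppose that $U\ge U_0$, that $\sigma\le e^{-U_0}$, and that a filter of order $N$ exists. Let $P_1,P_2$ be polynomials of degree at most $N$ with $|P_j|_{\bar R}\le1$. Suppose that*
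$$\Omega=P_1V_2+P_2V_1$$
*vanishes to order $p$, where $\eta N\le p\le N/4$. Then $F=P_1L_1+P_2L_2$ satisfies:*

1. *$\|F\|_r\le(r/N)^{N/512}(r/\bar R)^{p-\eta N}$ for $N\le r\le R+N$.*
2. *For $r=\bar Re^{-U/100}$, we have $|F(\lambda)|\le(r/\bar R)^{p-\eta N}L_1(\lambda)$ on at least a quarter of $B(0,r)$.*

The proof occupies the rest of this step and the next two. Let $\Pi=P_1A_2-P_2A_1$, so that
$$A_2F=\Pi L_1+P_2E.\tag{7}$$
We measure the typical size of $F/L_1$ by
$$\phi(u)=\log\big(|\Pi|_r/|A_2|_r\big).$$
We compare it with the increasing concave barrier
$$\Psi(u)=\omega-(p-\eta N/2)(\bar U-u)+\Gamma N\log(1+u).$$
Here $\Gamma$ is a large constant chosen in Step 4, and $\omega\ge0$ is the least number for which $\phi\le\Psi$ on $[0,U]$. Our aim is to show that $\omega=0$. *Constants denoted by $C$ do not depend on $\Gamma$, $\eta$, $\omega$, $N$ or $R$.*

For $0\le u\le U+1$ we have $\Psi(u)\ge-N(\bar U-u)/4$ and $\bar U-u\ge u/2$. So (6) gives
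$$\|P_2E\|_r\le|A_2|_r\,e^{\Psi(u)-Nu/8},\qquad N\le r\le R+2N.\tag{8}$$
Let $N\le r\le R+N$. By (6), (7) and the growth inequality, $\|A_2F\|_{r+N}\le C^N|A_2|_re^{\Psi(u)}$. The division inequality then gives
$$|F(\zeta)|\,e^{-h(\operatorname{Re}\zeta)}\sup_{\mathbb B(\zeta,N)}|A_2|\le C^N|A_2|_r\,e^{\Psi(u)},\qquad|\zeta|\le r.\tag{9}$$
Since $\mathbb B(0,r)\subset\mathbb B(\zeta,2r)$ and $\deg A_2\le N/512$, it follows that
$$\|F\|_r\le C^N(r/N)^{N/512}e^{\Psi(u)}.\tag{10}$$

### Step 3: A Three-Circles Inequality

**Lemma 9.** *Let $u_1\le U$ be sufficiently large in terms of $\Gamma$. Let $u_1<u_2<u_3\le1.8u_1$, where either $u_3\le U$ or $u_3=\bar U$. Let $\bar\Psi$ be the value at $u_2$ of the affine function that agrees with $\Psi$ at $u_1$ and $u_3$. Then*
$$|F(\lambda)|\le C^Ne^{\bar\Psi}L_1(\lambda)$$
*on at least a quarter of $B(0,r_2)$.*

**Proof.** We first note that, for all real $\xi$,
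$$|F(i\xi)|\le e^{\Psi(u_1)}\max\{e^{u_1},|\xi|/N\}^{3N}.\tag{11}$$
For $|\xi|\le R$ this follows from (10), because $\Psi'\le N$ on $[u_1,\infty)$. For $|\xi|=Ne^u\ge R$, use $|F(i\xi)|\le2e^{Nu}$ and $\Psi(u_1)\ge-Nu/2$.

**Step 3a. Windows.** Put
$$\ell=e^{-0.96u_1},\qquad\alpha=e^{-u_1/100},\qquad J=1000N.$$
Then $N/\ell=\alpha^4r_1$, $\ N/\ell^2\ge e^{0.12u_1}r_3$, and $\gamma\le\ell^2$ by (4).

Let $\chi$ be $\ell^D$ times the density of $\nu_{J,\ell}$. By (2), its Fourier transform is bounded by $w(\xi)=\ell^D\min\{1,JD/(\ell|\xi|)\}^J$. Rescaling $\xi$ by $N/\ell$ shows that
$$\int\Big(1+\frac{\ell|\xi|}N\Big)^{3N}w\,d\xi\le C^N,\qquad\int_{|\xi|>N/(\alpha\ell)}\Big(1+\frac{\ell|\xi|}N\Big)^{3N}w\,d\xi\le C^Ne^{-9Nu_1}.\tag{12}$$
In particular, $|\partial^\beta\chi|\le C^N(N/\ell)^{|\beta|}$ for $|\beta|\le N$.

Suppose that the window $B(y,\ell)$ meets $M_1\cup M_2$, and pick $x_0\in M_1$ within $2\ell$ of $y$. If $G=S_1L_1+S_2L_2$ with $\deg S_j\le N$, define
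$$G^y(\zeta)=\sum_{j=1}^2\int S_j(\partial_x)\big[\chi(x-y)e^{\zeta\cdot(x-x_0)}\big]\,d\mu_j(x).$$
Since $\int\chi=\ell^D$, integrating over these $y$ gives
$$F(\lambda)=\ell^{-D}\int e^{\lambda\cdot x_0}F^y(\lambda)\,dy.\tag{13}$$

Let $\tau$ be a tangent vector and $v$ a unit normal to $M_1$ at $x_0$. On the part of $M_1\cup M_2$ in the window we have $|x-x_0|\le3\ell$ and, by Lemma 4(1), $|v\cdot(x-x_0)|\le C\ell^2$. Leibniz's rule, Cauchy's estimates and (3) therefore give, for $z\in\mathbb C$,
$$|G^y(\tau+zv)|\le C^N\ell^d\,e^{3\ell|\tau|+C\ell^2|\operatorname{Re}z|}\max_j\sup_{\mathbb B(\tau+zv,N/\ell)}|S_j|.\tag{14}$$
Fourier inversion of $\chi(x-y)e^{\tau\cdot(x-x_0)}$, together with (2), gives for real $t$
$$|G^y(\tau+itv)|\le e^{3\ell|\tau|}\int|G(itv+i\xi)|\,w(\xi)\,d\xi.\tag{15}$$

Now let $\lambda=\Lambda\theta$, where $\theta$ is a real unit vector and $r_2/2\le\Lambda\le r_2$. In each window write $\lambda=\tau+\Lambda'v$ with $0\le\Lambda'\le\Lambda$, and set
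$$g(z)=F^y(\tau+zv),\qquad s=h(\theta)-\theta\cdot x_0.$$
Thus $F^y(\lambda)=g(\Lambda')$. By Lemma 4(2), $|\tau|\le\Lambda\sqrt{2s/\kappa}$.

**Step 3b. Deep windows.** By (11), (12) and (15),
$$|g(it)|\le C^Ne^{3\ell|\tau|+\Psi(u_1)}(e^{u_1}+|t|/N)^{3N}.$$
By (14), the function $g(z)e^{\mp C\ell^2z}(e^{u_1}\pm z/N)^{-3N}$ is bounded on the half-plane $\pm\operatorname{Re}z\ge0$. The maximum principle on these half-planes yields
$$|g(z)|\le C^Ne^{3\ell|\tau|+\Psi(u_1)+6Nu_1},\qquad|z|\le N/\ell^2.\tag{16}$$
Call the window *deep* if $\Lambda s\ge20Nu_1$. We always have $3\ell|\tau|\le\Lambda s/2+C\Lambda\ell^2\le\Lambda s/2+CN$. So, for a deep window, (16) and (5) give
$$|e^{\lambda\cdot x_0}F^y(\lambda)|\le C^Ne^{h(\lambda)+\Psi(u_1)-4Nu_1}\le C^N\ell^De^{\bar\Psi}L_1(\lambda).\tag{17}$$
The other windows are *shallow*. For them $s\le40u_1e^{-u_1}$ and $|\tau|^2\le CN^2u_1e^{1.8u_1}$. Since $u_1$ is large,
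$$\ell|\tau|\le N,\qquad|v-\theta|\le\alpha^3.\tag{18}$$

**Step 3c. Good directions.** Let $j\in\{1,3\}$ with $u_j\le U$. Call $t\in[0,r_j/2]$ *good* if
$$|A_2(it\theta)|\ge C_0^{-N}|A_2|_{r_j}.$$
Call $\theta$ *good* if, for each such $j$, the good $t$ have measure at least $r_j/8$. By the Remez inequality and Fubini's theorem, we can fix $C_0=C_0(D)$ so that at least half of all directions are good.

We claim that, for a good direction and a shallow window,
$$\sup_{|z|\le r_j}|g(z)|\le C^N\ell^de^{\Psi(u_j)},\qquad j=1,3.\tag{19}$$
If $u_j=\bar U$, this follows from (14), since $|P_1|_{\bar R},|P_2|_{\bar R}\le1$ and $\Psi(\bar U)\ge0$. So let $u_j\le U$, let $t$ be good, and put $\zeta_0=it\theta$. We first find a polynomial $S$ of degree at most $N$ such that
$$\begin{aligned}|S|&\le C^Ne^{\Psi(u_j)}&&\text{on }\mathbb B(\zeta_0,\alpha r_j),\\ |F-SL_1|&\le C^N\ell^de^{\Psi(u_j)}&&\text{on }i\mathbb R^D\cap\mathbb B(\zeta_0,\alpha^2r_j).\end{aligned}\tag{20}$$

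*Case 1: $4\alpha<C_0^{-N}$.* If $A_2$ had a zero within $2\alpha r_j$ of $\zeta_0$, Jensen's formula on a disc of radius $r_j/2$ would give $|A_2(\zeta_0)|\le4\alpha|A_2|_{r_j}$. So there is no such zero. Factoring $A_2$ on complex lines through $\zeta_0$ shows that $|A_2|\ge2^{-N}|A_2(\zeta_0)|$ on $\mathbb B(\zeta_0,\alpha r_j)$. Hence $\Pi/A_2$ is holomorphic and at most $C^Ne^{\Psi(u_j)}$ on that ball.

Let $S$ be the Taylor polynomial of $\Pi/A_2$ of degree $N$ at $\zeta_0$. On the smaller ball its error is at most $C^N\alpha^Ne^{\Psi(u_j)}$. Now (20) follows from (7) and (8), because $\alpha^N$ and $e^{-Nu_j/8}$ are at most $\ell^d$.

*Case 2: $4\alpha\ge C_0^{-N}$.* Then $\ell^{-d}=\alpha^{-96d}\le C^N$, and we take $S=0$. Fix $\zeta\in i\mathbb R^D\cap\mathbb B(\zeta_0,\alpha^2r_j)$ and let $b(r)=\sup_{\mathbb B(\zeta,r)}|A_2|/|A_2|_{r_j}$. We have $b(\alpha^2r_j)\ge C_0^{-N}$ and $b(r_j/4)\le1$. In Hadamard's inequality for the radii $N<\alpha^2r_j<r_j/4$, the smallest radius has weight
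$$\frac{\log(1/(4\alpha^2))}{\log(r_j/(4N))}\ge\frac1{100}.$$
Thus $b(N)\ge C_0^{-100N}$, and (9) gives (20).

Next write $F=SL_1+(F-SL_1)$ and bound the two contributions to $g(it)$. By (18), $\mathbb B(\tau+itv,N/\ell)\subset\mathbb B(\zeta_0,\alpha r_j)$. So (14) bounds the first contribution by $C^N\ell^de^{\Psi(u_j)}$.

For the second contribution use (15). If $|\xi|\le N/(\alpha\ell)=\alpha^3r_1$, then the second line of (20) applies at $itv+i\xi$. For the remaining $\xi$, (11) and the growth inequality give
$$|(F-SL_1)(itv+i\xi)|\le C^Ne^{\Psi(u_j)+6Nu_1}(1+\ell|\xi|/N)^{3N}.$$
With (12), we conclude that $|g(it)|\le C^N\ell^de^{\Psi(u_j)}$ for every good $t$.

Finally, by (16) and $N/\ell^2\ge e^{0.12u_1}r_j$, the Taylor polynomial of $g$ of degree $100N$ approximates $g$ on $|z|\le r_j$ to within
$$C^Ne^{\Psi(u_1)-6Nu_1}\le C^N\ell^de^{\Psi(u_j)}.$$
Apply the one-dimensional Remez inequality to this polynomial on the set of good $t$. This proves (19).

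**Step 3d. Summing the windows.** For a good direction and a shallow window, (19) and Hadamard's inequality give $|F^y(\lambda)|\le C^N\ell^de^{\bar\Psi}$. On $M_1\cap B(x_0,\ell)$ we have $|\lambda\cdot(x-x_0)|\le\ell|\tau|+C\Lambda\ell^2\le CN$. Hence, by (3),
$$|e^{\lambda\cdot x_0}F^y(\lambda)|\le C^Ne^{\bar\Psi}\int_{B(y,3\ell)}e^{\lambda\cdot x}d\mu_1(x).$$
Insert this bound and (17) into (13). We obtain the stated inequality for all good $\theta$ and all $\Lambda\in[r_2/2,r_2]$. These points fill at least a quarter of the ball. ∎

### Step 4: Proof of the Schwarz Lemma

Suppose that $\omega>0$. Then $\phi(u)=\Psi(u)$ for some $u\in[0,U]$. We show that this is impossible. The constants are chosen in the order $\Gamma,u_0,u',U_0$.

**Step 4a. Contact at $u\ge u_0$.** Apply Lemma 9 with $u_1=0.99u$ and $u_2=u$. Take $u_3=1.01u$ if this is at most $U$, and $u_3=\bar U$ otherwise. In both cases $u_3\le1.8u_1$. The concavity of the barrier gives
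$$\Psi(u)-\bar\Psi\ge\frac{\Gamma N(u-u_1)(u_3-u)}{2(1+u_3)^2}\ge10^{-5}\,\Gamma N.$$
By (7), (8) and (5), on a quarter of $B(0,r)$ we have
$$|\Pi|\le C^N|A_2|_r\big(e^{\bar\Psi}+e^{\Psi(u)-Nu/10}\big).$$
The Remez inequality yields
$$\phi(u)\le\Psi(u)-N\min\{10^{-5}\Gamma,\ u/10\}+CN.$$
Choose $\Gamma$, and then $u_0$, so large that Lemma 9 applies and the right side is less than $\Psi(u)$.

**Step 4b. Contact at $u\le u_0$.** Here we use the vanishing of $\Omega$. Let $u'>u_0$, and take $U_0$ so large that $\sigma r'\le N$ and $4r'\le R$. Put $\Theta=A_2\Omega-V_2\Pi$. Expanding both sides verifies that
$$L_1\Theta=P_2(V_2E+A_2\Delta).$$
Use Lemma 6(4), (6) and $e^{-R}\le e^{-N\bar U/2}$. For $U_0$ large in terms of $u'$, we get
$$|\Theta|_{2r'}\le C(u')^Ne^{-N\bar U/2}|A_2|_N\le e^{\Psi(0)-NU/4}|A_2|_N.$$
Since $|V_2|_{2r'}\le e^{2N}$, it follows that $|A_2\Omega|_{2r'}\le C^N|A_2|_{r'}e^{\Psi(u')}$. Division on balls of radius $r'$ gives $|\Omega|_{r'}\le C^Ne^{\Psi(u')}$. The classical Schwarz lemma then gives
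$$|\Omega|_r\le C^Ne^{\Psi(u')-p(u'-u)}.$$
Because $V_2(0)=1$, division at the origin gives $|\Pi|_r\le C^N|V_2\Pi|_r\le C^N(|A_2|_r|\Omega|_r+|\Theta|_r)$. Therefore
$$\phi(u)\le\Psi(u)-N\min\Big\{\frac\eta2(u'-u_0)-\Gamma\log(1+u'),\ \frac U4\Big\}+CN.$$
The right side is less than $\Psi(u)$ once $u'$, and then $U_0$, are large.

**Step 4c. Conclusion.** We have shown that $\omega=0$. Part 1 of Theorem 8 now follows from (10). Part 2 follows from Lemma 9 with $(u_1,u_2,u_3)=(U,\ \bar U-U/100,\ \bar U)$, since $\bar\Psi\le\Psi(u_2)$. In both cases $\bar U-u\ge U/100$, so the spare exponent $\eta N/2$ absorbs the factor $C^N(1+\bar U)^{\Gamma N}$ when $U_0$ is large. ∎

### Step 5: Lowering the Order of the Filter

Let $c_1=1/(1024^DD!)$, and fix $\eta=\min\{c_1/16,\ 1/(100N_0^2)\}$.

**Lemma 10.** *If $U_0$ is large enough, and then $\sigma$ is small enough, a filter of order $N$ exists for every power of 8 with $N_0\le N\le Re^{-U_0}$.*

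**Proof.** We use downward induction on $N$.

*The largest $N$.* Here $U\le U_0+\log8$. Let $A_1$ and $-A_2$ be the Taylor polynomials of $V_1$ and $V_2$ of degree $N/512$. Then $|A_2|_r\ge1$. The part of degree $j$ of either noise transform is at most $(\sigma r)^j/j!$ on $\mathbb B(0,r)$. Hence, for small $\sigma$,
$$\|E\|_{2R}\le e^{-R}+4(C\sigma e^{U_0})^{N/512}\le e^{-N\bar U/2}.$$
We used $N\bar U/2\le N\log(R/N)\le R/e$. This implies (6).

*From $N$ to $N'=N/8\ge N_0$.* Let $m=N'/512$ and $p=N'+1+\lfloor c_1N'\rfloor\le N/4$. We seek $(P_1,P_2)\ne0$, with $\deg P_1\le N'$ and $\deg P_2\le m$, such that $\Omega$ vanishes to order $p$. The number of linear conditions exceeds the number of coefficients of $P_1$ by at most
$$c_1N'(2N')^{D-1}<m^D/D!.$$
This is less than the number of coefficients of $P_2$, so a solution exists. Normalize it so that $\max_j|P_j|_{\bar R}=1$. Theorem 8 applies, and $p-\eta N\ge(1+c_1/2)N'$.

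We claim that $|P_2|_{\bar R}\ge e^{-N'U/50}$. We may assume $|P_1|_{\bar R}=1$. Then $|P_1|_r\ge e^{-N'U/100}$ at $r=\bar Re^{-U/100}$. Since $P_1=(F-P_2L_2)/L_1$, Theorem 8(2), (5) and the Remez inequality give
$$e^{-N'U/100}\le C^N\big(e^{-(1+c_1/2)N'U/100}+e^{2DU}|P_2|_{\bar R}\big).$$
The claim follows for large $U$, because $2D\le N'/200$.

Now let $N\le r\le R+N$. We have $|P_2|_r\ge e^{-m\bar U}|P_2|_{\bar R}$ and $\bar U-u\ge0.7U$. So Theorem 8(1) gives
$$\log\frac{\|F\|_r}{|P_2|_r}\le\frac{Nu}{512}+m\bar U+\frac{N'U}{50}-N'(\bar U-u)\le-0.9N'(\bar U-u).$$
By monotonicity and the growth inequality, $\|F\|_r\le C^N(r/\bar R_N)^{0.9N'}|P_2|_r$ on the larger range $N'\le r\le R+N$. Finally, $\bar R_{N'}=8^{3/4}\bar R_N$ and $r/\bar R_N\le e^{-0.7U}$. Hence $(P_1,P_2)$ is a filter of order $N'$ when $U_0$ is large. ∎

Expand $V_1/V_2=\sum_jT_j$ at the origin into homogeneous polynomials. Then $T_0=1$, and $T_1=0$ because both noises have mean zero. Write $T_{\le j}$ for the partial sums, and let $q=N_0/4-1$.

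**Lemma 11.** *We have $\|L_2-T_{\le q}L_1\|_R\le CR^{-2k-D}$.*

**Proof.** Take $N=N_0$, so that $\bar R$ is of order $R^{7/4}$. Let $b_j=|T_{\le j}|_{\bar R}\ge1$. For $1\le j\le q$, apply Theorem 8 to $(P_1,P_2)=(-T_{\le j},1)/b_j$ with $p=j+1$.

The part of degree $j+1$ of $L_1\Omega=V_2F+P_2\Delta$ is $T_{j+1}/b_j$. So Theorem 8(1) at $r=N$ gives $|T_{j+1}|_N\le Cb_j\bar R^{-j-1+\eta N}$. Therefore $b_{j+1}\le C\bar R^{\eta N}b_j$. Since $b_1=1$, we get $b_q\le C\bar R^{0.01}$.

Now use Theorem 8(1) with $j=q$ and $r=R$. It bounds the norm in the lemma by
$$C\,R^{N/512}\,R^{-\frac34(N/4-\eta N)}\,R^{0.02}\le CR^{-N/8}\le CR^{-2k-D}.\qquad∎$$

### Step 6: The Hausdorff Bound

**Lemma 12.** *Suppose that (1) and (4) hold, with $\sigma$ small and $R$ large. Then $\gamma\le CR^{-k}$ and $W_1(\mu_1,\mu_2)\le C/R$.*

**Proof.** Let $\psi\ge0$ be a Schwartz function with $\psi(0)>0$ and $\int\psi=1$, whose Fourier transform is supported in $B(0,1)$. Given $x_0\in M_1$, rescale space by $x\mapsto R(x-x_0)$. Let $M_j'$ be the image of $M_j$, and let $\mu_j'$ be $R^d$ times the image of $\mu_j$. By (3), $\mu_j'(B(0,r))\le C(1+r)^d$ and $\int\psi\,d\mu_1'\ge c$.

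For a polynomial $S$ of bounded degree, Lemma 11 and Fourier inversion give
$$\Big|\int S\psi\,d(\mu_2'-\mu_1')-\sum_{l=2}^qR^l\int T_l(\partial)(S\psi)\,d\mu_1'\Big|\le CR^{-2k}|S|_1.\tag{21}$$
Put $\epsilon=R\gamma+R^{1-k}$, which is small by (4). For a unit normal $v$ at $x_0$, take $\rho$ from Lemma 4(3) and let $\tilde\rho(x)=R\rho(x_0+x/R)$. The coefficients of $\tilde\rho-v\cdot x$ are $O(1/R)$, and
$$|\tilde\rho|\le CR^{1-k}|x|^k\ \text{ on }M_1',\qquad|\tilde\rho|\le C\epsilon(1+|x|)^k\ \text{ on }M_2'.$$

*The polynomials $T_j$ are small.* Let $t_j=|T_j|_R$ and $t=\max_{2\le j\le q}t_j$. Fix $j$ and choose a real unit vector $v$ with $R^j|T_j(v)|\ge ct_j$. Let $x_0$ maximize $v\cdot x$ on $M_1$, so that $v$ is normal there. Take $S=\tilde\rho^{\,j}$ in (21). The first integral is $O(\epsilon^2)$, and the terms of the sum are as follows.

- If $l<j$, every term of the derivative keeps a factor $\tilde\rho$. The contribution is $O(\epsilon t)$.
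- If $l=j$, the contribution is $j!\,R^jT_j(v)\int\psi\,d\mu_1'+O((\epsilon+1/R)t)$.
- If $l>j$, the contribution is $O(t_l)$.

Thus $t_j\le C\big(\epsilon^2+(\epsilon+1/R)t+\sum_{l>j}t_l\big)$. Downward induction on $j$ gives $t\le C\epsilon^2+C(\epsilon+1/R)t$, and so $t\le C\epsilon^2$. For every $x_0\in M_1$, (21) now becomes
$$\Big|\int S\psi\,d(\mu_2'-\mu_1')\Big|\le C\epsilon^2|S|_1.\tag{22}$$

*The manifolds are close.* Let $x_2\in M_2$, and let $x_0$ be its nearest point on $M_1$. Write $x_2=x_0+\delta v$, where $\delta\ge0$ and $v$ is a unit normal. In the graph coordinates of $M_2$ at $x_2$, the function $\rho$ has $k$ bounded derivatives. Rescaling its Taylor expansion gives
$$\tilde\rho=S_0+O\big(R^{1-k}(1+|x|)^k\big)\quad\text{on }M_2'.$$
Here $S_0$ is a polynomial of degree less than $k$ in the tangential coordinates at $x_2$, with constant term $R\delta$.

The density of $\mu_2$ is at least $a$, and $\psi\ge c$ near the origin. By equivalence of norms on polynomials, $\int S_0^2\psi\,d\mu_2'\ge c|S_0|_1^2$. Taking $S=\tilde\rho S_0$ in (22), we get
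$$c|S_0|_1^2\le C(R^{1-k}+\epsilon^2)|S_0|_1.$$
Hence $R\delta\le C(R^{1-k}+\epsilon^2)$. The hypotheses are symmetric in the two pairs, so $\epsilon\le C(R^{1-k}+\epsilon^2)$. Since $\epsilon$ is small, this gives $\gamma\le CR^{-k}$.

*The measures are close.* Let $f$ be 1-Lipschitz with $f(0)=0$. Cut it off smoothly outside $B(0,1)$, and let $f_R$ be its convolution with $R^D\psi(R\,\cdot)$. Then $|f-f_R|\le C/R$, the derivatives of $f_R$ of order $l\ge1$ are $O(R^{l-1})$, and its Fourier transform has $L^1$ norm $O(R^D)$. Lemma 11 gives $|\int f_R\,d(\mu_2-\mu_1)|\le Ct/R+CR^{-2k}\le C/R$. ∎

### Step 7: Final Estimator

**Proof of Theorem 3.** Choose $R_0$ so that, for all $R\ge R_0$, Lemma 12 applies and its bound satisfies $CR^{-k}\le(2R)^{-1.92}$. By Lemma 7, we can decrease $\sigma_0$ and choose $R_1\ge R_0$ so that (1) with $R\ge R_1$ implies $\gamma\le(2R_0)^{-1.92}$.

Given such an $R$, pick $j$ with $2^{-j}R\in[R_0,2R_0]$. Condition (1) remains true when $R$ is decreased. Apply Lemma 12 at the radii $2^{-j}R,\ 2^{1-j}R,\dots,R$ in turn. Assumption (4) holds at the first radius, and each application establishes it at the next. The last application gives the two bounds.

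If the convolutions are equal, letting $R\to\infty$ gives $\mu_1=\mu_2$. Then $V_1=V_2$, and so $\nu_1=\nu_2$. ∎

**Proof of Theorem 2.** Let $R=(\log n)/20$ and $\widehat L(\zeta)=n^{-1}\sum_ie^{\zeta\cdot Y_i}$. Choose $(\widehat\mu,\widehat\nu)\in\mathcal P(\sigma_0)$ whose convolution has a Laplace transform closest to $\widehat L$ in the norm $|\cdot|_{2R}$, up to an error of $1/n$. Choosing from a countable dense subfamily makes this measurable. Let $\widehat M$ be the support of $\widehat\mu$.

Let $LV$ be the true Laplace transform of $Y_1$. Since $|Y_i|\le2$,
$$\mathbb E|\widehat L-LV|_{2R}\le\sum_j\frac{(2R)^j}{j!}\,\mathbb E\Big|\frac1n\sum_iY_i^{\otimes j}-\mathbb EY_1^{\otimes j}\Big|\le\frac{e^{4R}}{\sqrt n}.$$
By Markov's inequality, the true and fitted pairs satisfy (1) except with probability at most $3e^{7R}/\sqrt n=3n^{-0.15}$. The loss never exceeds 2. Theorem 3 therefore gives $\mathbb E\,H(\widehat M,M)\le CR^{-k}+6n^{-0.15}$. ∎

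## 5. Conclusion and Open Questions

Under small independent noise, the geometry of a closed manifold is enough to separate signal from noise. The optimal Hausdorff rate is $(\log n)^{-k}$, and the exponent involves neither $d$ nor $D$. Several questions remain.

1. The largest admissible $\sigma_0$ is unknown. Two spheres of radius close to $\kappa$ can exchange roles as soon as $\sigma>\kappa$. We do not know whether identifiability holds throughout the range $\sigma<\kappa$ used by Genovese et al. (2012a).
2. Identifiability survives the addition of an independent centered Gaussian term with unknown covariance of any size. That covariance is determined by the quadratic growth of the logarithm of the Laplace transform, after which Theorem 3 applies. General unbounded noise is not covered.
3. The least favorable noise in Section 3 becomes smoother as $n$ grows. Polynomial rates may be possible for unknown noise of limited smoothness, but our proof does not give them.
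4. Our estimator searches over all manifolds and noise distributions in the class. It would be valuable to have an efficient algorithm with the same guarantee.

## 6. Appendix

### 6.1 Proof of Lemma 6

Parts 1 and 2 are the classical one-variable statements, applied on each complex line through the center of the ball.

For part 3, restrict to the line through $\zeta$ and a point where $|S|$ is largest, and place $\zeta$ at $z=0$. Write $S(z)=b\prod(z-z_j)$. Then
$$\sup_{|z|\le r}|S|\le2^N|b|\prod\max\{r,|z_j|\}.$$
By Jensen's formula, $|b|\prod\max\{r,|z_j|\}$ is the geometric mean of $|S|$ on $|z|=r$. Also, $|G(\zeta)|$ is at most the geometric mean of $|G|$ on that circle. Multiply the two bounds.

For part 4, restrict to a line through the origin. On $|z|=2r$, the function $2r-\log|L|$ is nonnegative and has mean at most $2r$. The Poisson kernel of a point in $|z|\le r$ is at most 3, so the Poisson integral of $-\log|L|$ is at most $4r$. Now bound $\log|G|$ by the Poisson integral of $\log|LG|-\log|L|$.

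For part 5, we use the inequality of Brudnyi and Ganzburg (1973). If $S$ is a real polynomial of degree at most $N$, and $\mathcal E$ fills a fraction $\epsilon$ of a convex body in $\mathbb R^D$, then the supremum of $|S|$ on the body is at most $(4D/\epsilon)^N\sup_{\mathcal E}|S|$. Apply this to the real and imaginary parts of $S$ on $B(0,r)$. Then pass from the cube inscribed in $B(0,r)$ to $\mathbb B(0,r)$ by applying Bernstein's growth inequality in each variable. This costs a further factor $C(D)^N$. ∎

## References

E. Aamari and C. Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. *Annals of Statistics*, 47, 2019.

Y. Aizenbud and B. Sober. Non-parametric estimation of manifolds from noisy data. arXiv:2105.04754, 2021.

Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya*, 7, 1973.

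J. Capitao-Miniconi, É. Gassiat and L. Lehéricy. Support and distribution inference from noisy data. arXiv:2304.09452, 2023.

A. Delaigle and P. Hall. Methodology for non-parametric deconvolution when the error distribution is unknown. *Journal of the Royal Statistical Society B*, 78, 2016.

H. Federer. Curvature measures. *Transactions of the American Mathematical Society*, 93:418–491, 1959.

C. Fefferman, S. Ivanov, M. Lassas and H. Narayanan. Fitting a manifold to data in the presence of large noise. arXiv:2312.10598, 2023.

É. Gassiat, S. Le Corff and L. Lehéricy. Deconvolution with unknown noise distribution is possible for multivariate signals. *Annals of Statistics*, 50, 2022.

C. R. Genovese, M. Perone-Pacifico, I. Verdinelli and L. Wasserman. Minimax manifold estimation. *Journal of Machine Learning Research*, 13:1263–1291, 2012a.

C. R. Genovese, M. Perone-Pacifico, I. Verdinelli and L. Wasserman. Manifold estimation and singular deconvolution under Hausdorff loss. *Annals of Statistics*, 40:941–963, 2012b.

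L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

R. G. Lane and R. H. T. Bates. Automatic multidimensional deconvolution. *Journal of the Optical Society of America A*, 4, 1987.

S. Lang. *Introduction to Transcendental Numbers*. Addison-Wesley, 1966.

N. Puchkin and V. Spokoiny. Structure-adaptive manifold estimation. *Journal of Machine Learning Research*, 23, 2022.

B. Yu. Assouad, Fano, and Le Cam. In *Festschrift for Lucien Le Cam*. Springer, 1997.
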